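# Generic Consistency and Inconsistency of BIC for Misspecified Path Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all candidate structural equation models are misspecified, BIC can fail if two of them tie in population fit but imply different covariance matrices. Such ties look like numerical accidents. We ask whether they are accidents when the population is generated by a linear structural equation model with zero restrictions only. Throughout, models are fitted by maximum likelihood, and the sample covariance matrix is asymptotically normal with a nonsingular limit. We construct a nested chain of identified mediation models with correlated errors and a nonempty open set of generating parameters. On this set, BIC selects the largest model with probability tending to one, although a smaller model fits the population equally well. A vanishing penalty is consistent there if and only if it dominates $N^{-1/2}$. Under normality, every consistent selection procedure suffers a regret of larger order than $N^{-1/2}$ at nearby populations. For non-nested candidates, one correlated error per model suffices for inconsistency on an open set. These examples mark a real boundary: if the candidates are recursive observed-variable models with uncorrelated errors, BIC is consistent for almost all generating parameters, even when the generating model has latent variables, correlated errors, and feedback.

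**Key words:** structural equation modeling, Bayesian information criterion, misspecification, correlated errors, model selection.

## 1. Introduction

Structural equation modeling (SEM) is often used to compare several theories, none of which is exactly right. A natural target is then a *quasi-true* model, that is, a most parsimonious model among those with the smallest population minimum discrepancy function (MDF) value. If one candidate fits the population strictly best, every criterion with a vanishing penalty eventually finds it. The penalty matters in the limit only when candidates tie.

Ties come in two kinds (Nishii, 1988; Vuong, 1989; Sin & White, 1996). If regular tied models imply the same covariance matrix, their sample MDF values differ by $O_{\mathbb P}(N^{-1})$, and BIC (Schwarz, 1978) prefers the smaller model. Otherwise the difference is typically of order $N^{-1/2}$, which exceeds the BIC penalty. Huang (2017) established this distinction for SEM, assuming that each model has a unique best approximation to the population. Under that assumption, nested models have only ties of the first kind. Huang observed that the penalty $\log N/\sqrt N$ handles both kinds but advised against it as too heavy. He also argued that ties between equally complex models of different form should be very rare, and hard even to construct.

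Later work gives further sufficient conditions. Westerhout et al. (2024) obtain consistency for general losses with the heavy penalty. Nguyen and Hirose (2026) allow singular factor models, but assume that all optimal models have the same set of best approximations. Their example of failure consists of two one-point models tuned to one population. Nagayasu and Watanabe (2020) show that nonunique best approximations add a term of order $\sqrt N$ to the Bayesian free energy, and illustrate this with a fixed symmetric population. These results leave open whether harmful ties require tuned parameter values. If they always did, the extra assumptions could be dropped for almost all parameter values.

The first goal of this study is to show that no tuning is needed. We give nested, identified path models for which BIC fails with probability tending to one on an open set of generating parameters. The second goal is to find a broad class in which the hoped-for improvement does hold. We prove it for all recursive path models with uncorrelated errors, nested or not, and show that one correlated error can destroy it. The third goal is to determine whether a different selection procedure could avoid the cost of the heavy penalty in the nested example.

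## 2. Notations and Settings

Let $\Sigma^0$ be the positive definite covariance matrix of $P$ observed variables with mean zero, and let $S_N$ be the sample covariance matrix. A candidate model $\alpha$ is identified with its set of positive definite implied covariance matrices, and $|\alpha|$ is its number of parameters. The maximum likelihood (ML) MDF value at $\Sigma$ is

$$
\mathcal D_\alpha(\Sigma)=\min_{K^{-1}\in\alpha}\{\operatorname{tr}(K\Sigma)-\log\det(K\Sigma)-P\}. \tag{1}
$$

We write $\mathcal D^*(\alpha)=\mathcal D_\alpha(\Sigma^0)$ and $\hat{\mathcal D}(\alpha)=\mathcal D_\alpha(S_N)$. The set of minimizing matrices $K$ at $\Sigma^0$ is denoted by $\mathcal M(\alpha)$. Two models *tie* if their values of $\mathcal D^*$ are equal.

**Definition 1.** Given a candidate set $\mathcal A$, let $\mathcal A_d$ contain the minimizers of $\mathcal D^*$, and let $\mathcal A_d^*$ contain the members of $\mathcal A_d$ with the fewest parameters. A procedure $\hat\alpha_N$ is *consistent* if $\mathbb P(\hat\alpha_N\in\mathcal A_d^*)\to1$. The procedure $IC_{k_N}$ minimizes $\hat{\mathcal D}(\alpha)+k_N|\alpha|$. AIC and BIC correspond to $k_N=2/N$ and $k_N=\log N/N$.

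**Definition 2.** A *generating model* is a system $z=Bz+\varepsilon$ on a finite set of variables, some of which may be latent. Prescribed entries of $B$, including the diagonal, are zero. Prescribed off-diagonal entries of $\Omega=\operatorname{Cov}(\varepsilon)$ are also zero. The remaining entries are the *generating parameters*. They are subject only to invertibility of $I-B$ and positive definiteness of $\Omega$. The population matrix $\Sigma^0$ is the observed block of $(I-B)^{-1}\Omega(I-B)^{-T}$.

The terms "open set" and "almost all" refer to the space of generating parameters. Thus a population may lack certain paths, but the paths that it has are unconstrained. The generating model need not be a candidate.

**Definition 3.** A *DAG model* regresses each observed variable on its parents in a directed acyclic graph, with free coefficients, free error variances, and uncorrelated errors.

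The following conditions are assumed throughout.

**Condition A.** The set $\mathcal A$ is finite and fixed, and the penalties $k_N>0$ are nonrandom with $k_N\to0$.

**Condition B.** $\sqrt N(S_N-\Sigma^0)\to_L\Xi$, where $\Xi$ is a centered normal symmetric matrix whose nonduplicated entries have a nonsingular covariance matrix.

## 3. Main Results

Four theorems are stated in this section. Their proofs are in the Appendix.

Consider a predictor $X$, an outcome $Y$, an auxiliary variable $W$, and mediators $U=(U_1,\dots,U_m)^T$, where $m\ge2$. For $j=0,\dots,m$, let $\alpha_j$ be the full mediation model

$$
U=aX+e_U,\qquad Y=b^TU+e_Y,\qquad a_{j+1}=\dots=a_m=0. \tag{2}
$$

The predictor $X$ is uncorrelated with $(e_U,e_Y,W)$, and $e_U$ is uncorrelated with $e_Y$. All other variances and covariances of $(X,e_U,e_Y,W)$ are free. Each model is globally identified, because $a$ and $b$ are the regression coefficients of $U$ on $X$ and of $Y$ on $U$. The model $\alpha_j$ is obtained from $\alpha_{j-1}$ by freeing the single path $X\to U_j$.

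In the generating model, the mediators are pure noise. The blocks $(X,W,Y)$ and $U$ are uncorrelated, and each has an arbitrary covariance matrix. Let

$$
\beta=\frac{\rho_{XW}-\rho_{XY}\rho_{WY}}{1-\rho_{WY}^2}
$$

be the standardized weight of $W$ in the population regression of $X$ on $W$ and $Y$. The inequality $|\beta|>1$ defines a nonempty open set of generating parameters.

**Theorem 1.** *Let $\mathcal A=\{\alpha_0,\dots,\alpha_m\}$. Suppose that $U$ is uncorrelated with $(X,W,Y)$ and that $|\beta|>1$. Then*

1. *$\mathcal D^*(\alpha_0)>\mathcal D^*(\alpha_1)=\dots=\mathcal D^*(\alpha_m)>0$, so that $\mathcal A_d^*=\{\alpha_1\}$;*
2. *for $j=2,\dots,m$, $\sqrt N\{\hat{\mathcal D}(\alpha_{j-1})-\hat{\mathcal D}(\alpha_j)\}$ converges in law to an almost surely positive random variable;*
3. *if $\sqrt Nk_N\to0$, as for AIC and BIC, then $IC_{k_N}$ selects $\alpha_m$ with probability tending to one;*
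4. *$IC_{k_N}$ is consistent if and only if $\sqrt Nk_N\to\infty$.*

The best population fit passes a nonzero indirect effect through one linear combination of the noise variables. Every combination serves equally well, so further paths cannot improve the population fit. In a sample, however, they enlarge the choice of combinations. By Part (2), the chi-square difference statistic for each unnecessary path grows like $\sqrt N$.

Theorem 1 does not contradict Huang's (2017) Theorem 2, because the best approximations are not unique. It shows that uniqueness cannot be removed from that theorem, even for almost all generating parameters and even for identified nested models.

*Remark 1.* The failure occurs at arbitrarily small misfit. Fix $0<\delta<1$ and take $\rho_{XW}=0$, $\rho_{WY}=\rho$, and $\rho_{XY}=\delta\sqrt{1-\rho^2}$. Then $|\beta|=\delta\rho/\sqrt{1-\rho^2}$ exceeds one for $\rho$ near one, while (6) below gives $\mathcal D^*(\alpha_0)=-\log(1-\delta^2)$. By continuity, for each $\epsilon>0$ there is an open set on which Theorem 1 applies and every candidate has an MDF value below $\epsilon$.

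*Remark 2.* Zero marginal correlations are not essential. Add a covariate with a free path to every variable, both in the generating model and in each candidate. Then (1) depends only on the partial covariance matrix given the covariate, and Theorem 1 applies to that matrix.

The next example uses only one correlated error. On five variables, let $\gamma_1$ be the model

$$
Y_1=xY_4+e,\qquad Y_3=yY_2+e'. \tag{3}
$$

The blocks $(Y_2,Y_4)$, $(e,e')$, and $Y_5$ are mutually uncorrelated, each with a free covariance matrix. The association of $Y_2$ and $Y_4$ can be written as a path, so $\gamma_1$ is a DAG model with one error covariance added. Let $\gamma_2$ be obtained by exchanging $Y_1$ and $Y_2$ and adding the path $Y_3\to Y_5$. Then $|\gamma_1|=9$ and $|\gamma_2|=10$. The generating model has just two paths, $Y_2\to Y_1$ and $Y_4\to Y_3$, and uncorrelated errors.

**Theorem 2.** *Let $\mathcal A=\{\gamma_1,\gamma_2\}$. Suppose that the only nonzero population correlations are $r_1=\rho_{12}>0$ and $r_2=\rho_{34}>0$, and that $r_1^2+r_2^2>1$. Then*

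1. *the two models tie, and $\mathcal M(\gamma_1)\cap\mathcal M(\gamma_2)=\emptyset$;*
2. *$IC_{k_N}$ is consistent if and only if $\sqrt Nk_N\to\infty$;*
3. *if both models are restricted by $x\ge0$, Parts (1) and (2) still hold, each model has a unique interior minimizer with a positive definite Hessian, and BIC selects each model with limiting probability $1/2$.*

By Part (3), the unfavorable case of Huang's Theorem 2 occurs on an open set with unique, regular minimizers. If $Y_5$ is deleted, the two models tie and have the same number of parameters. Hence $\mathcal A_d^*$ can also fail to be a singleton on an open set. The system (3) is the bivariate seemingly unrelated regressions model, whose likelihood was shown to be possibly multimodal by Drton and Richardson (2004). Here it is used to make two different models tie identically in the generating parameters.

Without correlated errors in the candidates, no such example exists.

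**Theorem 3.** *Fix any generating model. For almost all values of its parameters, the following statements hold.*

1. *Any two DAG models that tie imply the same covariance matrix at their population minimizers.*
2. *For every set $\mathcal A$ of DAG models, $IC_{k_N}$ is consistent whenever $Nk_N\to\infty$. In particular, BIC is consistent.*

Theorem 3 requires neither nesting nor a correct candidate. Ties between DAG models can hold identically in the generating parameters, for example when a path is superfluous. The theorem says that all such ties are of the harmless kind.

*Remark 3.* Equality constraints in the generating model cannot be allowed. If it imposes $\rho_{12}=\rho_{34}\ne0$, the one-path models $Y_1\to Y_2$ and $Y_3\to Y_4$ tie and imply different covariance matrices.

The last theorem concerns arbitrary procedures. When the sample is drawn from a population with covariance matrix $\Sigma_N$, define the *regret*

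$$
R_N=\mathcal D_{\hat\alpha_N}(\Sigma_N)-\min_{\alpha\in\mathcal A}\mathcal D_\alpha(\Sigma_N).
$$

**Theorem 4.** *Suppose that the observations are independent and normal.*

1. *In the setting of Theorem 1, let $\hat\alpha_N$ be any procedure that is consistent at $\Sigma^0$. Then there is a sequence $\Sigma_N\to\Sigma^0$ along which $\sqrt NR_N\to_P\infty$.*
2. *In the same setting, $IC_{k_N}$ has $R_N=O_{\mathbb P}(k_N+N^{-1/2})$ along every sequence $\Sigma_N\to\Sigma^0$.*
3. *In the setting of Theorem 3, for almost all generating parameters, BIC has $\sqrt NR_N\to_P0$ along every sequence $\Sigma_N\to\Sigma^0$.*

Part (2) matches Part (1) up to a factor that may diverge arbitrarily slowly. Thus the cost of the heavy penalty cannot be avoided in Theorem 1, whereas BIC avoids it for DAG candidates. Part (1) uses the familiar contiguity argument for the conflict between consistency and uniform accuracy (cf. Yang, 2005).

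## 4. Numerical Illustrations

The values in this section are calculated from the formulas in the Appendix. They are not simulation results.

For Theorem 1, take $\operatorname{Cov}(U)=I$, unit variances, and $(\rho_{XW},\rho_{XY},\rho_{WY})=(0,.4,.9)$, so that $\beta\approx-1.89$. The function $h$ in (5) is minimized near $\kappa=.40$. We obtain $\mathcal D^*(\alpha_0)\approx1.85$ and $\mathcal D^*(\alpha_j)\approx.82$ for $j\ge1$. The fitted path from $X$ to $U_1$ in $\alpha_1$ is about $\pm.61$, although these variables are uncorrelated. Under normality, the limit in Part (2) for $j=2$ is approximately

$$
1.48\left(\sqrt{G_1^2+G_2^2}-|G_1|\right),
$$

where $G_1$ and $G_2$ are independent standard normal variables. Its mean is about $.67$. At $N=6400$, this corresponds to a chi-square difference of about $54$, against a BIC threshold of $8.8$.

For Theorem 2, take $r_1=r_2=.8$. Both models have the MDF value $2\log(8/3)\approx1.96$. The first fits a nonzero covariance between $Y_1$ and $Y_4$ and a zero covariance between $Y_2$ and $Y_4$. The second does the reverse.

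## 5. Discussion

Whether harmful ties are accidents depends on the candidate models. For DAG candidates they are confined to a null set of generating parameters. With correlated errors they can fill an open set, and neither nesting nor identification prevents them. In both examples, the population has a symmetry for all parameter values, and the best-fitting covariance matrix does not share that symmetry.

The RMSEA behaves differently in Theorem 1. The models $\alpha_1,\dots,\alpha_m$ have the same positive MDF value and decreasing degrees of freedom. Minimizing the RMSEA therefore excludes $\alpha_2,\dots,\alpha_m$ with probability tending to one, while BIC selects $\alpha_m$.

The results have several limitations. They are asymptotic and concern only the ML discrepancy. The examples involve suppression or strong correlations, and we make no claim about their frequency in applications. Theorem 3 allows latent variables in the population but not in the candidates. Whether it extends to confirmatory factor models is left open.

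## Appendix

Two lemmas are used. The expansion in the first is a standard form of Danskin's (1967) theorem (see also Shapiro, 1991). For a symmetric matrix $H$, put

$$
\mu_\alpha(H)=\min_{K\in\mathcal M(\alpha)}\operatorname{tr}(KH).
$$

**Lemma 1.** *Let $\alpha$ and $\alpha'$ be nonempty and relatively closed in the positive definite cone.*

1. *The set $\mathcal M(\alpha)$ is nonempty and compact, and $\mathcal D_\alpha$ is locally Lipschitz. If the two models tie, then*
$$
\mathcal D_\alpha(\Sigma^0+H)-\mathcal D_{\alpha'}(\Sigma^0+H)=\mu_\alpha(H)-\mu_{\alpha'}(H)+o(\|H\|). \tag{4}
$$
2. *Suppose that they tie, that $|\alpha|<|\alpha'|$, and that $\mathcal M(\alpha')\not\subset\mathcal M(\alpha)$. Then $\mu_\alpha(H)>\mu_{\alpha'}(H)$ for some $H$. Moreover, $IC_{k_N}$ prefers $\alpha$ to $\alpha'$ with probability tending to one if and only if $\sqrt Nk_N\to\infty$.*

*Proof of Lemma 1.* (1) Let $\phi(\Sigma)$ be the minimum of $\operatorname{tr}(K\Sigma)-\log\det K$ over $K^{-1}\in\alpha$. For $\Sigma$ near $\Sigma^0$, the objective is at least $c\operatorname{tr}K-\log\det K$ for some $c>0$. This bound has compact sublevel sets in the positive definite cone. Hence minimizers exist and remain in a compact set, which gives the Lipschitz property. By continuity, the distance from any minimizer $K_H$ at $\Sigma^0+H$ to $\mathcal M(\alpha)$ tends to zero with $H$. Also,

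$$
\phi(\Sigma^0)+\operatorname{tr}(K_HH)\le\phi(\Sigma^0+H)\le\phi(\Sigma^0)+\mu_\alpha(H).
$$

Therefore $\phi(\Sigma^0+H)=\phi(\Sigma^0)+\mu_\alpha(H)+o(\|H\|)$, and (4) follows by subtraction.

(2) Choose $K'\in\mathcal M(\alpha')\setminus\mathcal M(\alpha)$ and set $H=K'^{-1}-\Sigma^0$. For $K\in\mathcal M(\alpha)$, the tie gives $\operatorname{tr}\{(K-K')\Sigma^0\}=\log\det(KK'^{-1})$. Since $K\neq K'$,

$$
\operatorname{tr}\{(K-K')H\}=\operatorname{tr}(KK'^{-1})-P-\log\det(KK'^{-1})>0.
$$

By compactness, $L=\mu_\alpha-\mu_{\alpha'}$ is positive at $H$. The function $L$ is continuous and positively homogeneous, so Condition B gives $\mathbb P\{L(\Xi)>M\}>0$ for every $M$. By (4),

$$
\sqrt N\{\hat{\mathcal D}(\alpha)-\hat{\mathcal D}(\alpha')\}\to_L L(\Xi).
$$

If $\sqrt Nk_N\to\infty$, the penalty dominates this difference. If $\sqrt Nk_N$ is bounded along a subsequence, the probability of preferring $\alpha'$ stays bounded away from zero along it. □

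The models in Theorems 1 and 2 are relatively closed. Indeed, their path coefficients are regression coefficients, hence continuous functions of $\Sigma$, and their restrictions set continuous functions of $\Sigma$ to zero or require them to be nonnegative.

For a set $T$ of observed variables, let $\Sigma_T$ be the corresponding principal submatrix. Let $[\Sigma_T^{-1}]$ be its inverse, padded with zeros to size $P\times P$. The empty set has determinant one and contributes the zero matrix. The next proof uses a linear form of the factorization of Tian and Pearl (2002). Its irreducibility step is the known argument for basis polynomials of connected matroids (cf. Choe et al., 2004).

**Lemma 2.** *Fix a generating model and integers $n_T$. If $\prod_T(\det\Sigma_T)^{n_T}=1$ on a set of generating parameters of positive measure, then $\sum_Tn_T[\Sigma_T^{-1}]=0$ for all generating parameters.*

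*Proof of Lemma 2.* Both expressions are rational in $(B,\Omega)$. Thus the hypothesis holds identically, and it suffices to prove the conclusion on a nonempty open set.

*Step 1: Reduction to uncorrelated errors.* Replace each error covariance by a new latent parent of the two variables concerned. The enlarged model produces only covariance matrices of the original model, so it satisfies the hypothesis. It reproduces every admissible $(B,\Omega)$ with $\Omega$ strictly diagonally dominant, and these form an open set. We may therefore assume that $\Omega=\operatorname{diag}(\omega)$. We work over the field $\mathbb R(B)$ of rational functions of the free coefficients.

*Step 2: Decomposition of a margin.* Fix a nonempty $T$, and let $L$ contain all other variables, observed or latent. Eliminating $z_L$ from $\varepsilon=(I-B)z$ gives

$$
G_Tz_T=\varepsilon_T+Q\varepsilon_L,\qquad Q=B_{TL}(I-B_{LL})^{-1},\qquad G_T=I-B_{TT}-QB_{LT}.
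$$

The matrices $I-B_{LL}$ and $G_T$ are invertible over $\mathbb R(B)$, because both are identity matrices at $B=0$. The power series of $Q_{il}$ sums the products of coefficients over directed walks from $l$ to $i$ that stay in $L$ until their last step. No terms cancel, so $Q_{il}\ne0$ exactly when such a walk exists.

Join $i\in T$ to $l\in L$ when $Q_{il}\neq0$. Write each connected component that meets $T$ as a pair $(E,F)$, with $E\subset T$ and $F\subset L$. Every intermediate vertex of a walk contributing to $Q_{il}$ is itself joined to $i$. Consequently,

$$
Q_{EF}=B_{EF}(I-B_{FF})^{-1}.
$$

This matrix depends on the pair $(E,F)$ but not otherwise on $T$. The same is true of

$$
\eta_{E,F}=\varepsilon_E+Q_{EF}\varepsilon_F,\qquad C_{E,F}=\Omega_E+Q_{EF}\Omega_FQ_{EF}^T,\qquad f_{E,F}=\det C_{E,F}.
$$

Different components of $T$ involve disjoint errors. Hence $G_T\Sigma_TG_T^T$ is block diagonal with blocks $C_{E,F}$, and

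$$
\det\Sigma_T=(\det G_T)^{-2}\prod_{(E,F)}f_{E,F},\qquad
z_T^T\Sigma_T^{-1}z_T=\sum_{(E,F)}\eta_{E,F}^TC_{E,F}^{-1}\eta_{E,F}.
$$

The second equation is an identity of quadratic forms in $z$.

*Step 3: Each $f_{E,F}$ is irreducible in $\mathbb R(B)[\omega]$.* By the Cauchy–Binet formula, $f_{E,F}$ is homogeneous and has degree at most one in each variable. The monomial $\omega^E=\prod_{i\in E}\omega_i$ has coefficient one. The monomial $\omega^E\omega_l/\omega_i$ has coefficient $Q_{il}^2$ for $i\in E$ and $l\in F$. In particular, the variables that occur are exactly those indexed by $E\cup F$.

In any factorization into two polynomials, the factors are homogeneous and use disjoint variables. Every monomial of the product therefore contains the same number of variables from the first factor. Comparing the two monomials above shows that joined vertices belong to the same factor. Since the component is connected, one factor is constant.

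*Step 4: Different pairs give nonproportional polynomials.* Suppose that $f_{E,F}=c\,f_{E',F'}$ with $c\in\mathbb R(B)$. Then $c$ is the coefficient of $\omega^{E'}$ in $f_{E,F}$, so it is defined at $B=0$. Setting $B=0$ gives $\omega^E=c(0)\,\omega^{E'}$, and hence $E=E'$. The two polynomials contain the same variables, so $F=F'$.

*Step 5: Cancellation.* The factors $\det G_T$ are units of $\mathbb R(B)[\omega]$. By unique factorization, the hypothesis implies that, for every pair $(E,F)$, the integers $n_T$ sum to zero over the sets $T$ having that pair as a component. Multiply the quadratic-form identity in Step 2 by $n_T$ and sum over $T$. Every term on the right cancels, which proves the lemma. □

*Proof of Theorem 1.* Each model, together with its discrepancy, is invariant under rescaling $X$, $W$, and $Y$, and under invertible upper triangular transformations of $U$. We may thus assume that $X,W,Y$ have unit variances and that $\operatorname{Cov}(U)=I$. Moments below are computed under $\Sigma^0$ unless a model is named.

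*Step 1: Profiling.* Let $g$ be the model's coefficient vector for the regression of $W$ on $e_U$, and put $V=W-g^Te_U$. The model says exactly that the blocks $X$, $e_U$, and $(e_Y,V)$ are mutually uncorrelated, with free covariance matrices and free $g$. The transformation to these blocks has determinant one. For fixed $(a,b,g)$, the discrepancy is therefore minimized uniquely by matching the three block covariances. The resulting value is

$$
\log\left\{(1+\|a\|^2)\det\operatorname{Cov}(Y-b^TU,\;V)\right\}-\log\det\Sigma^0.
$$

Put

$$
\kappa=g^Ta,\qquad V_\kappa=W+\kappa X,\qquad v=\operatorname{Var}(V_\kappa),\qquad c=\operatorname{Cov}(Y,V_\kappa).
$$

Then $V=V_\kappa-g^TU$. The determinant inside the braces equals $\operatorname{Var}(V)$ times the residual variance of $Y-b^TU$ given $V$. Minimizing over $b$ amounts to regressing $Y$ on $(U,V)$, or equivalently on $(U,V_\kappa)$. The unique solution is $b=(c/v)g$, and the minimum determinant is $(v+\|g\|^2)(1-c^2/v)$.

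Next,

$$
(1+\|a\|^2)(v+\|g\|^2)=(\sqrt v+\|a\|\|g\|)^2+(\sqrt v\|a\|-\|g\|)^2\ge(\sqrt v+|\kappa|)^2.
$$

For $\kappa=0$, equality requires $a=g=0$. For $\kappa\ne0$, equality holds exactly when

$$
a=tu,\qquad g=\operatorname{sgn}(\kappa)\sqrt v\,tu,\qquad t=(|\kappa|/\sqrt v)^{1/2},
$$

for a unit vector $u$. In $\alpha_j$, this vector may be any unit vector supported on the first $j$ coordinates. Define

$$
h(\kappa)=\left(1+\frac{|\kappa|}{\sqrt v}\right)^2(v-c^2). \tag{5}
$$

We have shown that

$$
\mathcal D^*(\alpha_0)=\log\frac{h(0)}{\det\Sigma^0},\qquad
\mathcal D^*(\alpha_j)=\log\frac{\min_\kappa h(\kappa)}{\det\Sigma^0}\quad(j\ge1). \tag{6}
$$

*Step 2: The minimizers have $\kappa\ne0$.* Direct calculation gives

$$
v-c^2=(1-\rho_{WY}^2)(1+2\beta\kappa)+(1-\rho_{XY}^2)\kappa^2.
$$

Hence $h(\kappa)/h(0)=1+2|\kappa|+2\beta\kappa+O(\kappa^2)$. Since $|\beta|>1$, zero is not a minimizer. The function $h$ is continuous, tends to infinity with $|\kappa|$, and is analytic on each open half-line. Its set $\mathcal K$ of minimizers is therefore finite and nonempty.

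For $j\geq1$, every best approximation has $a\ne0$, so it differs from $\Sigma^0$. This proves Part (1). Because $a$ is identified, we also have $\mathcal M(\alpha_2)\not\subset\mathcal M(\alpha_1)$.

*Step 3: The fitted precision matrices.* Fix $\kappa\in\mathcal K$ and an admissible $u$. The fitted covariance of $e_U$ is $I+t^2uu^T$. The fitted variance of $V$ is $v(1+t^2)$, and the residual of $e_Y$ on $V$ is $Y-cV_\kappa/v$. Regarding the variables as coordinates, the quadratic form of the fitted precision matrix is thus

$$
X^2+\|U\|^2-(u^TU)^2+\frac{(u^TU-tX)^2}{1+t^2}
+\frac{\{V_\kappa-\operatorname{sgn}(\kappa)\sqrt v\,t\,u^TU\}^2}{v(1+t^2)}
+\frac{(Y-cV_\kappa/v)^2}{1-c^2/v}.
$$

The terms in $(u^TU)^2$ cancel. The only remaining term that depends on $u$ is $-2(u^TU)Z_\kappa$, where

$$
Z_\kappa=\frac{t}{1+t^2}\left\{X+\operatorname{sgn}(\kappa)\frac{V_\kappa}{\sqrt v}\right\}.
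$$

This is a nonzero linear form in $(X,W)$, say $Z_\kappa=w_1X+w_2W$. Put $\xi_{\kappa,i}(H)=w_1H_{U_iX}+w_2H_{U_iW}$. Then

$$
\operatorname{tr}(KH)=\ell_\kappa(H)-2\sum_iu_i\,\xi_{\kappa,i}(H),
$$

where the linear functional $\ell_\kappa$ does not depend on $u$. Minimizing over $u$ and $\kappa$ gives

$$
\mu_{\alpha_j}(H)=\min_{\kappa\in\mathcal K}\left\{\ell_\kappa(H)-2\Big(\sum_{i\le j}\xi_{\kappa,i}(H)^2\Big)^{1/2}\right\},\qquad j\ge1. \tag{7}
$$

*Step 4: Selection.* By Condition B, all the finitely many variables $\xi_{\kappa,i}(\Xi)$ are almost surely nonzero. Each expression in braces in (7), and hence their minimum, is then strictly decreasing in $j$. Part (2) follows from (4).

Since $k_N\to0$, the model $\alpha_0$ is eliminated with probability tending to one. If $\sqrt Nk_N\to0$, Part (2) shows that $\alpha_j$ is preferred to $\alpha_{j-1}$ with probability tending to one for every $j\geq2$. This proves Part (3). Part (4) follows from Lemma 1(2), applied to $\alpha_1$ and each larger model. □

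*Proof of Theorem 2.* The equation for $Y_5$ can be fitted separately. In both models it contributes zero to the population discrepancy, and the extra path in $\gamma_2$ has population value zero.

For $\gamma_1$, rescale the variables so that

$$
Y_1=pY_2+\varepsilon_1,\qquad Y_3=qY_4+\varepsilon_3,
$$

where $Y_2,Y_4,\varepsilon_1,\varepsilon_3$ are uncorrelated with unit variances. Here $p=r_1/\sqrt{1-r_1^2}$ and $q=r_2/\sqrt{1-r_2^2}$. The assumption $r_1^2+r_2^2>1$ is equivalent to $pq>1$. After the block covariances are profiled out, the discrepancy is the logarithm of

$$
\begin{aligned}
\det\operatorname{Cov}(e,e')&=(1+p^2+x^2)(1+q^2+y^2)-(py+qx)^2\\
&=(p+q)^2+(x-y)^2+(xy-pq+1)^2.
\end{aligned} \tag{8}
$$

The minimizers are exactly $x=y=\pm\sqrt{pq-1}$, and $\mathcal D^*(\gamma_1)=2\log(p+q)$.

Exchanging $Y_1$ and $Y_2$ preserves the population correlation matrix, and both models are invariant under positive rescaling. Hence $\mathcal D^*(\gamma_2)=\mathcal D^*(\gamma_1)$. Every best approximation in $\gamma_1$ has $\sigma_{14}\ne0$ and $\sigma_{24}=0$. Every best approximation in $\gamma_2$ has $\sigma_{24}\neq0$ and $\sigma_{14}=0$. This proves Part (1), and Lemma 1(2) gives Part (2).

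The restriction $x\ge0$ retains exactly one minimizer in each model, so these arguments still apply. At that minimizer, $x-y$ and $xy-pq+1$ have linearly independent gradients. Thus the profiled Hessian is positive definite. The Hessian in the profiled-out parameters is also positive definite, and therefore so is the full Hessian.

Let $K_1\neq K_2$ be the two fitted precision matrices. By (4),

$$
\sqrt N\{\hat{\mathcal D}(\gamma_1)-\hat{\mathcal D}(\gamma_2)\}\to_L\operatorname{tr}\{(K_1-K_2)\Xi\}.
$$

The limit is centered normal with positive variance. Since $\log N/\sqrt N\to0$, Part (3) follows. □

*Proof of Theorem 3.* In a DAG model $\alpha$, let $\pi(i)$ be the parent set of variable $i$, and put $\bar\pi(i)=\pi(i)\cup\{i\}$. ML fitting reduces to separate regressions. The MDF value and the unique fitted precision matrix are therefore

$$
\mathcal D_\alpha(\Sigma)=\sum_i\left\{\log\det\Sigma_{\bar\pi(i)}-\log\det\Sigma_{\pi(i)}\right\}-\log\det\Sigma,
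$$

$$
K_\alpha(\Sigma)=\sum_i\left\{[\Sigma_{\bar\pi(i)}^{-1}]-[\Sigma_{\pi(i)}^{-1}]\right\}.
$$

For two DAG models, $\Delta=\mathcal D_\alpha-\mathcal D_{\alpha'}$ consequently has the form $\sum_Tn_T\log\det\Sigma_T$ with integers $n_T$. Its gradient is

$$
\sum_Tn_T[\Sigma_T^{-1}]=K_\alpha-K_{\alpha'}.
$$

By Lemma 2, either the two models tie only on a null set of generating parameters, or $K_\alpha=K_{\alpha'}$ for all generating parameters. There are finitely many pairs of DAG models. Removing the union of the null sets proves Part (1).

Outside this union, $\Delta$ and its gradient vanish at $\Sigma^0$ for every tied pair. Taylor's theorem gives $\Delta(S_N)=O_{\mathbb P}(N^{-1})$. If $Nk_N\to\infty$, the smaller model of a tied pair is thus preferred with probability tending to one. Models outside $\mathcal A_d$ are eliminated because $k_N\to0$. This proves Part (2). □

*Proof of Theorem 4.* (1) By Lemma 1(2), choose $H$ with $d=\mu_{\alpha_1}(H)-\mu_{\alpha_2}(H)>0$. For a fixed positive integer $n$, put $\Sigma_{N,n}=\Sigma^0+nH/\sqrt N$. The normal covariance family is locally asymptotically normal, so the sample distributions under $\Sigma_{N,n}$ are contiguous to those under $\Sigma^0$ (van der Vaart, 1998, Chapters 6–7). Consistency at $\Sigma^0$ therefore implies that $\mathbb P(\hat\alpha_N=\alpha_1)\to1$ under $\Sigma_{N,n}$. By (4),

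$$
\sqrt N\{\mathcal D_{\alpha_1}(\Sigma_{N,n})-\mathcal D_{\alpha_2}(\Sigma_{N,n})\}\to nd.
$$

Choose $n_N\to\infty$ so slowly that $n_N/\sqrt N\to0$, the selection probability still tends to one, and the last expression is eventually at least $n_Nd/2$. Then $\Sigma_N=\Sigma_{N,n_N}$ has the required properties.

(2) Along $\Sigma_N\to\Sigma^0$, we have $S_N-\Sigma_N=O_{\mathbb P}(N^{-1/2})$. The selected model has a sample MDF value within $mk_N$ of the smallest one. The Lipschitz property in Lemma 1 gives the claim.

(3) With probability tending to one, both the selected model and the best-fitting models at $\Sigma_N$ belong to the set $\mathcal A_d$ determined by $\Sigma^0$. For $\alpha,\alpha'\in\mathcal A_d$, the gradient of $\Delta=\mathcal D_\alpha-\mathcal D_{\alpha'}$ vanishes at $\Sigma^0$ by Theorem 3. The mean value theorem then gives $\Delta(\Sigma_N)-\Delta(S_N)=o_{\mathbb P}(N^{-1/2})$. When BIC selects $\alpha$, we have $\Delta(S_N)\le(|\alpha'|-|\alpha|)\log N/N$. Taking the maximum over the finitely many pairs yields $R_N=o_{\mathbb P}(N^{-1/2})$. □
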